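\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newproof{prf}{Proof}
\newproof{prfone}{Proof of Theorem~\ref{t:1}}
\newproof{prftwo}{Proof of Theorem~\ref{t:2}}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\ufp}{ufp}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\begin{document}
\begin{frontmatter}
\title{Asymptotically optimal error bounds for the complex Jacobi rotations computed by \texttt{xJAEV2}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Novakovi\'{c}'s algorithm \texttt{xJAEV2} computes the Jacobi rotation of a Hermitian matrix of order two. The known relative error bounds are about $6\eps$ for the cosine and $19\eps$ for the real and imaginary parts of the off-diagonal elements, where $\eps$ is the unit roundoff. This note reduces them to $1.98705\,\eps$ and $8.50001\,\eps$, and bounds the distance of the rotation's determinant from unity by $5.09973\,\eps$. The algorithm and the assumptions (at least single precision, rounding to nearest-even, no inexact underflow) are unchanged. The first-order constants, $(97+19\sqrt{3})/98+\sqrt{7}/4$, $17/2$, and $(1+\sqrt{2})(6+\sqrt{6})/4$, are proved to be optimal as the precision tends to infinity, as are their counterparts for real matrices. In double precision, explicit matrices come within $4\%$ of the first two bounds.
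\end{abstract}
\end{frontmatter}

\section{Introduction}\label{s:1}
A Hermitian matrix $A$ of order two is diagonalized, as $U^{\ast}AU=\Lambda$, by a complex Jacobi rotation $U$, where
\begin{equation}
A=\begin{bmatrix}a_{11}&\overline{a_{21}}\\a_{21}&a_{22}\end{bmatrix},\quad
U=\begin{bmatrix}\cos\varphi&-\ee^{-\mathrm{i}\alpha}\sin\varphi\\\ee^{\mathrm{i}\alpha}\sin\varphi&\cos\varphi\end{bmatrix},\quad
\alpha=\arg a_{21},\quad
\tan(2\varphi)=\frac{2|a_{21}|}{a_{11}-a_{22}},\quad|\varphi|\le\frac{\pi}{4},
\label{e:1}
\end{equation}
and $U=I$ if $a_{21}=0$. Such rotations are the basic step of the Jacobi methods for eigenvalues and singular values. Building on~\cite{Nov23}, Novakovi\'{c}~\cite{Nov24} proposed the algorithm \texttt{xJAEV2}, which obtains an approximation $\widetilde{U}$ of $U$ with the help of the correctly rounded hypotenuse and reciprocal square root. By~\cite[Theorem~1]{Nov24}, in the absence of inexact underflow the relative error is below $6.00000017\,\eps$ in the cosine, and below $19.00000950\,\eps$ in each part of $\ee^{\mathrm{i}\alpha}\sin\varphi$. The errors measured in~\cite{Nov24} were considerably smaller, and the problem of tightening the bounds was left open. The departure of $\det\widetilde{U}$ from unity was studied there by experiment.

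Here the problem is solved to first order in $\eps$, under the same assumptions. Theorem~\ref{t:1} replaces the constants $6$ and $19$ by $1.9870\ldots$ and $17/2$, and adds a bound for the determinant, all with explicit second-order terms. Theorem~\ref{t:2} shows that the worst-case errors, divided by $\eps$, converge to the constants of Theorem~\ref{t:1} when the precision grows.

The techniques of~\cite{Nov24} have since been used for the singular value decomposition of order two~\cite{NovK}, and hyperbolic rotations built from correctly rounded operations are considered in~\cite{HN}. Another formula for real Jacobi rotations is given in~\cite{Bor18}, while Givens rotations are analyzed in~\cite{PLL} and computed with compensation in~\cite{Bor24}. No constants for \texttt{xJAEV2} smaller than those of~\cite{Nov24} seem to have been published.

The tools are known. The upper bounds measure each rounding error by the unit in the first place of the result~\cite{ROO}. A model for asymptotically optimal bounds is the analysis of complex multiplication in~\cite{BPZ}. The lower bounds rest on an asymptotic independence of rounding errors, a phenomenon established for discretized dynamical systems in~\cite{DV}. It is verified here by exponential sums, which were applied to the rounding of function values in~\cite{BHR}.

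\section{Floating-point computation of the rotations}\label{s:2}
The arithmetic is binary and non-stop, with gradual underflow, and $\fl$ denotes rounding to nearest with ties to even. The significand has $p\ge23$ non-implied bits, and $\eps=2^{-p-1}$. The positive normal range $[\mu,\nu]$ is assumed to contain $[\eps^4,\eps^{-4}]$, as it does in binary32, binary64, and binary128. The input is finite and is regarded as exact.

The algorithm analyzed is~\cite[Listing~1]{Nov24}. It first scales $A$ by a power of two to $A'$, so that the largest input magnitude lies a few binades below $\nu$. Then neither $2|a_{21}'|$ nor $a_{11}'-a_{22}'$ overflows, and the scaling is exact when there is no inexact underflow. Signs do not affect the errors, so only the magnitudes
\[
x=|\Re a_{21}'|,\qquad y=|\Im a_{21}'|,\qquad a=|a_{11}'-a_{22}'|
\]
are considered. If $a=0$, the sign of $\varphi$ is taken to be the one chosen by the algorithm. The algorithm computes $a$ and
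\begin{equation}
\begin{gathered}
h=\sqrt{x^2+y^2},\quad T=2h/a,\quad z=\sqrt{1+T^2},\quad w=1+z,\quad t=T/w,\quad q=1+t^2,\\
c=1/\sqrt{q},\quad s=tc,\quad g_1=x/h,\quad g_2=y/h,\quad u_1=g_1s,\quad u_2=g_2s,
\end{gathered}
\label{e:2}
\end{equation}
with \emph{one} rounding per formula. It uses $\mathtt{cr\_hypot}$ for $h$ and $z$, $\mathtt{fma}$ for $q$, and $\mathtt{cr\_rsqrt}$ for $c$. In exact arithmetic $c=\cos\varphi$, $u_1=|\cos\alpha\sin\varphi|$, and $u_2=|\sin\alpha\sin\varphi|$. There are two exceptional cases. If $h=0$, the exact result $I$ is returned. If $h>0$ and either $a=0$ or the quotient defining $T$ overflows, that quotient is replaced by $\nu$.

Let $f$ be $a$ or a quantity from~\eqref{e:2}. Write $f^{\circ}$ for the exact value of its formula at the computed operands, $\tilde{f}=\fl(f^{\circ})$ for the computed value, and
\[
\eta_f=\ln(\tilde{f}/f^{\circ})
\]
for the local error, with $\eta_f=0$ if $f^{\circ}=0$. Thus $\det\widetilde{U}=\tilde{c}^2+\tilde{u}_1^2+\tilde{u}_2^2$. For $v>0$ let $\ufp(v)=2^{\lfloor\log_2v\rfloor}$ and $\omega(v)=\ufp(v)/v\in(1/2,1]$. If $f^{\circ}>0$ and there is no overflow or inexact underflow, then
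\begin{equation}
|\tilde{f}-f^{\circ}|\le\eps\ufp(f^{\circ})\le\eps\ufp(\tilde{f}),\qquad
|\eta_f|\le\frac{|\tilde{f}-f^{\circ}|}{\min\{\tilde{f},f^{\circ}\}}\le\eps,\qquad
f^{\circ}\le2^k\implies|\tilde{f}-f^{\circ}|\le2^{k-1}\eps,
\label{e:3}
\end{equation}
for any integer $k$. Following~\cite{Nov24}, set $\beta=1$ if $a_{21}$ is real or imaginary, and $\beta=2$ otherwise. For $\beta=1$ the errors $\eta_h$, $\eta_{g_j}$, and $\eta_{u_j}$ vanish.

\section{Rounding error analysis}\label{s:3}
Define the errors $E_c$, $E_{21}^{\Re}$, $E_{21}^{\Im}$, and $E_{\det}$ by
\[
\tilde{c}=(1+E_c)c,\qquad\tilde{u}_1=(1+E_{21}^{\Re})u_1,\qquad\tilde{u}_2=(1+E_{21}^{\Im})u_2,\qquad\det\widetilde{U}=1+E_{\det}.
\]
A vanishing $u_j$ is computed exactly, and its error is taken to be zero. Theorem~\ref{t:1} bounds these errors in terms of the constants
\begin{equation}
\begin{aligned}
K_c^{(2)}&=\frac{97+19\sqrt{3}}{98}+\frac{\sqrt{7}}{4},&\qquad K_{21}^{(2)}&=\frac{17}{2},&\qquad K_{\det}^{(2)}&=\frac{(1+\sqrt{2})(6+\sqrt{6})}{4},\\
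K_c^{(1)}&=\frac{5}{4}+\frac{1}{\sqrt{2}},&K_{21}^{(1)}&=\frac{13}{2},&K_{\det}^{(1)}&=\frac{1+3\sqrt{2}}{2}.
\end{aligned}
\label{e:4}
\end{equation}

\begin{thm}\label{t:1}
Let \texttt{xJAEV2} be executed in the arithmetic of Section~\ref{s:2}. If no inexact underflow occurs, then
\begin{equation}
|E_c|\le K_c^{(\beta)}\eps+150\eps^2,\qquad
|E_{21}^{\Re}|,|E_{21}^{\Im}|\le K_{21}^{(\beta)}\eps+150\eps^2,\qquad
|E_{\det}|\le K_{\det}^{(\beta)}\eps+150\eps^2.
\label{e:5}
\end{equation}
The three bounds are smaller than $1.98705\,\eps$, $8.50001\,\eps$, and $5.09973\,\eps$, respectively. For $\beta=1$ they are smaller than $1.95712\,\eps$, $6.50001\,\eps$, and $2.62133\,\eps$.
\end{thm}

The roundings of $z$ and $w$ are treated together, because adding one matters only when it crosses a power of two. Let $I_k=[2^k-1,2^k)$ for integers $k\ge1$. For $v\ge1$ set
\[
\kappa(v)=\frac{3\cdot2^{k-1}}{1+v}\quad\text{if }v\in I_k,\qquad\kappa(v)=1\quad\text{if $v$ lies in no $I_k$}.
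\]
Note that $\kappa(v)\le3/2$.

\begin{lem}\label{l:1}
For every finite $\tilde{T}\ge0$ it holds that $|\tilde{w}-(1+z^{\circ})|\le\kappa(z^{\circ})\,\eps\,(1+z^{\circ})$.
\end{lem}
\begin{prf}
If $z^{\circ}\in I_k$, the two rounding errors are at most $2^{k-1}\eps$ and $2^k\eps$, by~\eqref{e:3}. Otherwise $2^k\le z^{\circ}<2^{k+1}-1$ for some $k\ge1$. If $k\le p$, then $1$ is a multiple of the spacing $2^{k-p}$ and $\tilde{z}\le2^{k+1}-1$. So $1+\tilde{z}$ is representable, and the total error is at most $\eps z^{\circ}$. If $k>p$, then $z^{\circ}\ge1/\eps$. Since $\tilde{T}$ and $\tilde{z}$ are representable, $|\tilde{z}-z^{\circ}|\le z^{\circ}-\tilde{T}\le1/z^{\circ}$ and $|\tilde{w}-(1+\tilde{z})|\le1$. The sum of these bounds is $(1+z^{\circ})/z^{\circ}\le\eps(1+z^{\circ})$.\qed
\end{prf}

\begin{prfone}
The exceptional cases are postponed to the end. The symbol $\langle n\rangle$ stands for any quantity of magnitude at most $n\eps^2$, and $\eps\le2^{-24}$ is used throughout.

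\emph{Expansions.} Define $\hat{\varphi}\in(0,\pi/4)$ by $\tan(2\hat{\varphi})=\tilde{T}$, and let $\hat{t}$, $\hat{c}$, $\hat{s}$ be its exact tangent, cosine, and sine. Put $C=\cos(2\hat{\varphi})=1/z^{\circ}$, $\kappa=\kappa(z^{\circ})$, and
\[
\eta_{\ast}=\ln\frac{\tilde{w}}{1+z^{\circ}},\quad
\theta=\eta_h-\eta_a+\eta_T,\quad
\psi=\eta_t-\eta_{\ast},\quad
\xi=\eta_c-\frac{\eta_q}{2},\quad
\chi_j=\eta_s-\eta_h+\eta_{g_j}+\eta_{u_j}.
\]
By~\eqref{e:3} and Lemma~\ref{l:1}, $|\theta|\le3\eps$, $|\psi|\le2.51\eps$, $|\xi|\le1.5\eps$, and $|\chi_j|\le4\eps$. With $\sigma=\tilde{t}^2/(1+\tilde{t}^2)$, the definitions give
\begin{equation}
\tilde{T}=T\ee^{\theta},\qquad\tilde{t}=\hat{t}\,\ee^{\psi},\qquad
\tilde{c}=\sqrt{1-\sigma}\,\ee^{\xi},\qquad\tilde{u}_j=g_j\sqrt{\sigma}\,\ee^{\xi+\chi_j}.
\label{e:6}
\end{equation}

As a function of $\ln\tan(2\phi)$, the quantity $\ln\tan\phi$ has the first derivative $\cos(2\phi)$ and the second $-\cos(2\phi)\sin^2(2\phi)$. As a function of $\ln\tan\phi$, the quantity $\ln\cos\phi$ has the first derivative $-\sin^2\phi$ and the second $-2\sin^2\phi\cos^2\phi$. Both second derivatives are at most $1/2$ in magnitude, and $|\ln(\hat{t}/t)|\le|\theta|$. Taylor's formula at $\hat{\varphi}$ therefore yields
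\[
\ln(\tilde{t}/t)=C\theta+\psi+\langle3\rangle,\qquad
\ln(\sqrt{1-\sigma}/c)=-\hat{s}^2\ln(\tilde{t}/t)+\langle4\rangle,\qquad
\ln(\sqrt{\sigma}/s)=\hat{c}^2\ln(\tilde{t}/t)+\langle4\rangle.
\]
By~\eqref{e:6}, $\det\widetilde{U}=(1-\sigma)\ee^{2\xi}+\sigma\sum_jg_j^2\ee^{2\xi+2\chi_j}$. This is a convex combination of values $\ee^v=1+v+\langle61\rangle$ with $|v|\le11\eps$. Also, $|\sigma-\hat{s}^2|\le|\psi|/2$. Altogether,
\begin{align}
\ln(\tilde{c}/c)&=-\hat{s}^2(C\theta+\psi)+\xi+\langle7\rangle,\label{e:7}\\
\ln(\tilde{u}_j/u_j)&=\hat{c}^2(C\theta+\psi)+\xi+\chi_j+\langle7\rangle\qquad(u_j\ne0),\label{e:8}\\
E_{\det}&=2\xi+2\hat{s}^2(g_1^2\chi_1+g_2^2\chi_2)+\langle72\rangle.\label{e:9}
\end{align}
The right-hand sides without the terms $\langle n\rangle$ will be called the linear parts.

\emph{Local errors.} Let $\bar{\eps}=\eps\,\ee^{10\eps}$. Rounding is monotone, so $\tilde{w}\ge\tilde{z}\ge\tilde{T}$ and $\tilde{h}\ge\max\{x,y\}$. Hence $1\le q^{\circ}\le2$, and $t^{\circ}$, $c^{\circ}$, $s^{\circ}$, $g_j^{\circ}$, $u_j^{\circ}$ are at most one. For $f=t,q,c,s,g_j,u_j$, both $f^{\circ}$ and $\tilde{f}$ are within a factor of $\ee^{10\eps}$ of $\hat{t}$, $\hat{c}^{-2}$, $\hat{c}$, $\hat{s}$, $g_j$, $g_j\hat{s}$, respectively. From~\eqref{e:3} and Lemma~\ref{l:1} it follows that
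\begin{equation}
\begin{gathered}
|\eta_f|\le\omega(\tilde{f})\bar{\eps}\quad(f=a,h,T),\qquad|\eta_{\ast}|\le\kappa\bar{\eps},\qquad
|\eta_t|\le\frac{\bar{\eps}}{2\hat{t}},\qquad|\eta_q|\le\hat{c}^2\bar{\eps},\\
|\eta_c|\le\frac{\bar{\eps}}{2\hat{c}},\qquad|\eta_s|\le\frac{\bar{\eps}}{2\hat{s}},\qquad
g_j|\eta_{g_j}|\le\frac{\bar{\eps}}{2},\qquad g_j|\eta_{u_j}|\le\frac{\bar{\eps}}{2\hat{s}}.
\end{gathered}
\label{e:10}
\end{equation}
The last bound can be halved if $u_j^{\circ}\le1/2$. The convex function $(\hat{c}^2+1/\hat{c})/2$ is at most one at both ends of $[1/\sqrt{2},1]$, and so on the whole interval. Thus $|\xi|\le\bar{\eps}$.

\emph{The off-diagonal elements.} In~\eqref{e:8} the error $\eta_h$ occurs in both $\theta$ and $\chi_j$, with the total coefficient $\hat{c}^2C-1$. The magnitude of the linear part is thus at most
\[
\bigl((1-\hat{c}^2C)+2\hat{c}^2C+\hat{c}^2(1+\kappa)+1+3\bigr)\bar{\eps}\le\tfrac{17}{2}\bar{\eps}.
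\]
For $\beta=1$ it is at most $(2\hat{c}^2C+\hat{c}^2(1+\kappa)+1+1)\bar{\eps}\le\frac{13}{2}\bar{\eps}$.

\emph{The cosine.} Let $S=\sqrt{1-C^2}$ and $B=\omega(\tilde{a})+\omega(\tilde{T})+(\beta-1)\omega(\tilde{h})\le3$. By~\eqref{e:10}, the linear part of~\eqref{e:7} is at most $G\bar{\eps}$ in magnitude, where
\begin{equation}
G=\frac{1-C}{2}(BC+\kappa)+R(C),\qquad
R(C)=\frac{\hat{s}\hat{c}}{2}+\frac{\hat{c}^2}{2}+\frac{1}{2\hat{c}}=\frac{S}{4}+\frac{1+C}{4}+\frac{1}{\sqrt{2+2C}}\le\frac{5}{4}.
\label{e:11}
\end{equation}
It will be shown that $G\le K_c^{(\beta)}+\eps$.

If $z^{\circ}$ lies in no $I_k$, the first term of $G$ is at most $(1-C)(3C+1)/2\le2/3$. If $z^{\circ}\in I_1$, then $C>1/2$ and $\kappa=3C/(1+C)\le2C$, so that term is at most $5C(1-C)/2\le5/8$. In both cases $G\le23/12<K_c^{(1)}<K_c^{(2)}$.

Now let $z^{\circ}\in I_k$ with $k\ge2$. Then $4^k>\tilde{T}^2\ge(2^k-1)^2-1\ge4^k/2$, so $m=\tilde{T}/2^{k-1}$ lies in $[\sqrt{2},2)$ and $\omega(\tilde{T})=1/m$. Whenever $B\le\gamma$,
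\[
G\le H_{\gamma}(C)=\frac{1-C}{2}\Bigl(\gamma C+\frac{3}{2}\Bigr)+R(C).
\]
For $\gamma\ge1$ the function $H_{\gamma}$ is concave on $[0,1)$, because $H_{\gamma}''(C)\le-\gamma+3(2+2C)^{-5/2}<0$. If $\beta=1$, take $\gamma=1+1/\sqrt{2}$. Then
\[
H_{\gamma}'(0)=\frac{\gamma-3/2}{2}+\frac{1}{4}-\frac{1}{2\sqrt{2}}=0,
\]
and therefore $G\le H_{\gamma}(0)=K_c^{(1)}$.

If $\beta=2$, the three terms of $B$ cannot all be large. Let $m'=T^{\circ}/2^{k-1}\in(1,2)$, so that $|m'-m|\le\eps$. The ratio $\omega(\tilde{a})/\omega(\tilde{h})\in(1/2,2)$ equals $T^{\circ}=2\tilde{h}/\tilde{a}$ times a power of two, and so it is $m'$ or $m'/2$. In the first case $\omega(\tilde{h})\le1/m'$, and in the second $\omega(\tilde{a})\le m'/2$. As $m\ge\sqrt{2}$, both values are at most $m/2+\eps$, whence
\begin{equation}
B\le1+\frac{1}{m}+\frac{m}{2}+\eps\le\frac{5}{2}+\eps.
\label{e:12}
\end{equation}
Direct evaluation gives $H_{5/2}(1/15)<1.979$, $H_{5/2}(1/7)>1.990$, and $H_{5/2}(1/4)<1.984$. By concavity, $H_{5/2}(C)<1.984<K_c^{(2)}$ for $C\ge1/4$ and for $C\le1/15$. This settles $k=2$ and $k\ge4$.

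For $k=3$ one has $1/8<C\le1/7$, $m=S/(4C)$, and $\kappa=12C/(1+C)$. The first inequality in~\eqref{e:12} gives
\begin{equation}
G-\eps\le\left[\frac{C(1-C)}{2}+\frac{2C^2(1-C)}{S}+\frac{1+C}{4}\right]+\frac{6C(1-C)}{1+C}+\left[\frac{(1-C)S}{16}+\frac{S}{4}+\frac{1}{\sqrt{2+2C}}\right].
\label{e:13}
\end{equation}
On $[1/8,1/7]$ the first bracket increases, the middle term has the derivative $6(1-2C-C^2)/(1+C)^2>3$, and the derivative of the last bracket exceeds $-1$. The right-hand side is thus largest at $C=1/7$, $S=4\sqrt{3}/7$, where it equals
\[
\frac{3}{49}+\frac{\sqrt{3}}{49}+\frac{2}{7}+\frac{9}{14}+\frac{3\sqrt{3}}{98}+\frac{\sqrt{3}}{7}+\frac{\sqrt{7}}{4}=K_c^{(2)}.
\]

\emph{The determinant.} For $\beta=1$, by~\eqref{e:10}, the linear part of~\eqref{e:9} is at most $(\hat{c}^2+1/\hat{c}+\hat{s})\bar{\eps}$ in magnitude. The derivative of this factor with respect to $\hat{s}$ is $1-2\hat{s}+\hat{s}/\hat{c}^3>0$, and its value at $\hat{s}=1/\sqrt{2}$ is $K_{\det}^{(1)}$.

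For $\beta=2$ suppose first that $u_j^{\circ}\le1/2$ for some $j$, say $j=2$. The factor of $\bar{\eps}$ obtained from~\eqref{e:10} is then
\begin{equation}
\hat{c}^2+1/\hat{c}+\hat{s}+2\hat{s}^2+(\hat{s}^2+\hat{s})g_1+(\hat{s}^2+\hat{s}/2)g_2.
\label{e:14}
\end{equation}
It increases with $\hat{s}$, since $\hat{c}^2+2\hat{s}^2=1+\hat{s}^2$. At $\hat{s}=1/\sqrt{2}$ it equals $(1+\sqrt{2})(3+g_1+g_2/\sqrt{2})/2$. By the Cauchy--Schwarz inequality this is at most $K_{\det}^{(2)}$, with equality for $g_1^2=2/3$ and $g_2^2=1/3$.

Suppose next that both $u_j^{\circ}$ exceed $1/2$. It turns out that $q$ is then computed almost exactly. Since $u_j^{\circ}\le g_j\sqrt{\sigma}\,\ee^{4.5\eps}$, summing the squares gives $\sigma>\ee^{-9\eps}/2$. So $\tilde{t}^{-2}=1/\sigma-1<1+19\eps$, and $\tilde{t}=1-n\eps$ for an integer $n$ with $0\le n\le9$. Now $q^{\circ}=(2-2n\eps)+n^2\eps^2$, where $2-2n\eps$ is representable, and thus $|\eta_q|\le81\eps^2$. The factor of $\bar{\eps}$ is therefore at most
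\[
81\eps+1/\hat{c}+\hat{s}+2\hat{s}^2+(\hat{s}^2+\hat{s})\sqrt{2}\le81\eps+2+2\sqrt{2}<K_{\det}^{(2)}.
\]

\emph{The second-order terms.} Note that $\bar{\eps}<\eps+10.01\eps^2$. With $K\le17/2$ being the respective constant from~\eqref{e:4}, the logarithms in~\eqref{e:7} and~\eqref{e:8} are at most $(K+\eps)\bar{\eps}+7\eps^2\le K\eps+94\eps^2$ in magnitude. Passing to the relative errors adds at most $37\eps^2$. Similarly, $|E_{\det}|\le K_{\det}^{(\beta)}\eps+124\eps^2$. This proves~\eqref{e:5} outside the exceptional cases.

\emph{The exceptional cases.} For $h=0$ there is no error. In the other case $\tilde{T}=\tilde{z}=\tilde{w}=\nu$, so $\tilde{t}=1$, $\sigma=1/2$, and $\eta_q=\eta_s=0$. The exact $T$ is infinite or at least $\nu/2$, so $\ln(\sqrt{2}\,c)$ and $\ln(\sqrt{2}\,s)$ are $\langle1\rangle$. The last two formulas in~\eqref{e:6} remain valid, now with $|\xi|\le\eps$ and $|\chi_j|\le3(\beta-1)\eps$. They give~\eqref{e:5} with the smaller constants $1$, $4$, and $3\beta-1$.

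The numerical bounds follow from~\eqref{e:4} and $150\eps<9\cdot10^{-6}$.\qed
\end{prfone}

\section{Optimality of the bounds}\label{s:4}
Theorem~\ref{t:2} shows that none of the six constants in~\eqref{e:4} can be decreased, for either sign of the error, in a bound that is to hold for all precisions.

\begin{thm}\label{t:2}
For each $p\ge23$ fix an arithmetic as in Section~\ref{s:2}. Let $\beta\in\{1,2\}$, let $E$ be one of $E_c$, $E_{21}^{\Re}$, $E_{21}^{\Im}$, $E_{\det}$, and let $K$ be its constant from~\eqref{e:4}. For either sign there are floating-point Hermitian matrices $A_p$ with the given $\beta$, for which \texttt{xJAEV2} computes $\widetilde{U}$ without underflow and $E/\eps\to\pm K$ as $p\to\infty$.
\end{thm}

By symmetry, $E_{21}^{\Im}$ need not be considered. For $\beta=2$ let
\[
\mathcal{F}=\{h,T,z,t,q,c,s,g_1,g_2,u_1,u_2\}
\]
be the exact quantities from~\eqref{e:2} other than $w$. They are regarded as functions of $P=(x,y,b)\in(0,\infty)^3$, with $b$ in place of $a$. For $\beta=1$ let $y=0$, $P=(x,b)$, and $\mathcal{F}=\{T,z,t,q,c,s\}$.

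Call a point $P_0$ \emph{regular} if $z(P_0)$ is interior to some $I_k$, and no coordinate of $P_0$ and no value $f(P_0)$, $f\in\mathcal{F}$, is a power of two. The functions are analytic and non-constant, so the second condition can be met by an arbitrarily small perturbation. Write $D_f=\ufp(f(P_0))$. The next lemma shows that the trailing bits of all these functions can be prescribed at once.

\begin{lem}\label{l:2}
Let $P_0$ be regular, and let real numbers $r_f$, $f\in\mathcal{F}$, be given. There are points $P_p\to P_0$, with coordinates representable in precision $p$, such that $f(P_p)/(\eps D_f)\to r_f$ modulo $8$ for all $f\in\mathcal{F}$, as $p\to\infty$.
\end{lem}
\begin{prf}
Let $Q$ be a closed box around $P_0$, so small that each coordinate stays inside one binade. Let $F=\sum_{f\in\mathcal{F}}k_ff$, with real coefficients that are not all zero.

First, $\partial_b^2F$ and $\partial_x^2F$ cannot both vanish identically on $Q$. Suppose that they do, and fix $x$ and $y$. Then $F$ is affine in $b=h(1-t^2)/t$, so on an interval of $t$
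\[
\frac{2k_Tt+k_z(1+t^2)}{1-t^2}+k_tt+k_qt^2+\frac{k_c+k't}{\sqrt{1+t^2}}=M_0+M_1\frac{1-t^2}{t},
\]
where $M_0$ and $M_1$ are constants and $k'=k_s+k_{u_1}g_1+k_{u_2}g_2$ (or $k'=k_s$ if $\beta=1$). Since $\sqrt{1+t^2}$ is not a rational function, $k_c=k'=0$. What remains is an identity of rational functions. Its poles at $t=\pm1$ force $k_T=k_z=0$, the pole at $t=0$ forces $M_1=0$, and then $k_t=k_q=0$. For $\beta=1$ this is a contradiction. For $\beta=2$, $k'$ vanishes on an arc of the points $(g_1,g_2)$ of the unit circle, so $k_s=k_{u_1}=k_{u_2}=0$. Hence
\[
F=\frac{k_h(x^2+y^2)+k_{g_1}x+k_{g_2}y}{\sqrt{x^2+y^2}}.
\]
For a fixed $y>0$ this is affine in $x$, while the denominator is not rational in $x$. The numerator must vanish identically, so $k_h=k_{g_1}=k_{g_2}=0$, again a contradiction.

Now take $k_f=N_f/D_f$, with integers $N_f$ not all zero, and consider the mean of $\exp(2\pi\mathrm{i}F(P)/(8\eps))$ over the floating-point points $P$ of $Q$. These points form a rectangular grid, with the steps being fixed multiples of $\eps$. Choose a coordinate in which the second derivative of $F$ is not identically zero. By analyticity, the zeros of that derivative in $Q$ form a compact null set. Apart from an arbitrarily small volume, $Q$ is thus a finite union of non-overlapping closed boxes that avoid these zeros.

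Van der Corput's estimate~\cite[Theorem~2.2]{GK} states that if a real function $\Psi\in C^2(J)$ satisfies $0<\lambda\le|\Psi''|\le L\lambda$ on an interval $J$, then
\[
\sum_{n\in J\cap\mathbb{Z}}\exp(2\pi\mathrm{i}\Psi(n))=O(L|J|\lambda^{1/2}+\lambda^{-1/2}),
\]
with an absolute implied constant. Apply it in each of the boxes, on every grid line in the chosen direction, to $F/(8\eps)$ as a function of the grid index. Here $\lambda$ is a fixed multiple of $\eps$, $L$ is fixed, and $|J|$ is of order $1/\eps$. The sum along each line is $O(\eps^{-1/2})$, so the mean over the box is $O(\eps^{1/2})$. The proportion of the grid points outside the boxes tends to the relative volume left out. Consequently the mean over $Q$ tends to zero.

All non-trivial Fourier coefficients of the distribution of $(f(P)/(8\eps D_f))_{f\in\mathcal{F}}$ modulo one thus tend to zero. By Weyl's criterion, this distribution tends to the uniform one on the torus. So every non-empty open subset of the torus is hit for all large $p$. It remains to shrink $Q$ to $P_0$, and the open set to $(r_f/8)_{f\in\mathcal{F}}$, sufficiently slowly as $p$ grows.\qed
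\end{prf}

\begin{prftwo}
Fix a regular point $P_0$ with $z(P_0)\in I_k$, so that $D_z=2^{k-1}$ and $D_w=2^k$. Choose any $\rho_f\in(-1,1)$ for $f\in\mathcal{F}\cup\{a\}$, and $\rho_w\in\{-1,1\}$. With $D_a=D_b$, inputs will be constructed for which
\begin{equation}
(\tilde{f}-f^{\circ})/(\eps D_f)\to\rho_f\qquad\text{for all }f\in\mathcal{F}\cup\{a,w\}.
\label{e:15}
\end{equation}

Set $d_x=d_y=d_b=0$, and also $d_h=0$ if $\beta=1$. Go through $f\in\mathcal{F}\cup\{w\}$ in the order of~\eqref{e:2}. If the formula for $f$ is a function $\Phi$ of the operands $f_i$, define
\[
\ell_f=\sum_i\partial_i\Phi\cdot d_{f_i},\qquad d_f=\ell_f+\rho_fD_f,
\]
with the derivatives evaluated at the values $f_i(P_0)$. Let $n_z=-2\rho_w$, and $n_f=0$ for the other $f\in\mathcal{F}$. Take the points $P_p$ from Lemma~\ref{l:2} for $r_f=n_f-d_f/D_f$, and define $A_p$ by
\[
a_{21}=x_p+\mathrm{i}y_p,\qquad a_{11}=b_p,\qquad a_{22}=\fl(\rho_a\eps D_a),
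\]
where $y_p=0$ if $\beta=1$. For large $p$ nothing underflows, and the exact initial scaling can be ignored. Moreover, $\tilde{a}=b_p$, so~\eqref{e:15} holds for $f=a$.

For the other $f$, \eqref{e:15} is proved by induction together with $(\tilde{f}-f(P_p))/\eps\to d_f$. If the latter holds for the operands of $f$, then $(f^{\circ}-f(P_p))/\eps\to\ell_f$, because $\Phi$ is continuously differentiable. It thus suffices to verify~\eqref{e:15}. For $f\in\mathcal{F}$,
\[
f^{\circ}/(\eps D_f)\to r_f+\ell_f/D_f=n_f-\rho_f\pmod{8}.
\]
The floating-point numbers near $f(P_0)$ are the even multiples of $\eps D_f$. As $n_f$ is even and $|\rho_f|<1$, it follows that $\tilde{f}/(\eps D_f)\equiv n_f\pmod{8}$ for large $p$, and~\eqref{e:15} holds.

For $f=w$ and large $p$, the integer $w^{\circ}/(\eps D_z)=(1+\tilde{z})/(\eps D_z)$ is congruent to $-2\rho_w$ modulo $8$. The floating-point numbers near $w(P_0)$ are the multiples of $4\eps D_z$, and those with an even significand are the multiples of $8\eps D_z$. So $w^{\circ}$ is a tie, which is resolved by adding $2\rho_w\eps D_z=\rho_w\eps D_w$. This completes the induction.

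From~\eqref{e:15},
\[
\frac{\eta_a}{\eps}\to\rho_a\omega(b),\qquad
\frac{\eta_f}{\eps}\to\rho_f\omega(f)\quad(f\in\mathcal{F}\setminus\{z\}),\qquad
\frac{\eta_{\ast}}{\eps}\to\frac{\rho_z+2\rho_w}{3}\kappa(z),
\]
where the weights $\omega(b)$, $\omega(f)$, and $\kappa(z)$ are evaluated at $P_0$. Write the linear part of the relevant expansion among \eqref{e:7}--\eqref{e:9} as a combination of these local errors. Its coefficients converge to their values at $P_0$. Let $W(P_0)$ be the sum of the magnitudes of the limiting coefficients, each multiplied by its weight. The parameters $\rho_f$ can be given any signs, and magnitudes arbitrarily close to one. Hence $\lim E/\eps$ can be made arbitrarily close to either of $\pm W(P_0)$. By a diagonal argument, it suffices to find regular points at which $W$ approaches $K$.

A point is determined by $\varphi$, $\alpha$, and one of $h$ and $b$. The points below are perturbed slightly, if necessary, to be regular.
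\begin{enumerate}
\item For $E_{21}^{\Re}$ take $s=2^{-n}(1+2^{-n})$ with $n\to\infty$, $b\downarrow1$, and, if $\beta=2$, $g_1\downarrow1/2$. Then $z\downarrow1$, so $\kappa(z)\to3/2$ and $\omega(c)\to1/2$. The weights of $b$, $T$, $t$, $q$, $s$, $g_1$, and $u_1$ tend to one. The errors $\eta_a$, $\eta_T$, $\eta_{\ast}$, $\eta_t$, $\eta_q$, $\eta_c$, $\eta_s$ contribute $1+1+\frac{3}{2}+1+\frac{1}{2}+\frac{1}{2}+1=\frac{13}{2}$ to the limit of $W$. For $\beta=2$ the errors $\eta_{g_1}$ and $\eta_{u_1}$ add $2$.
\item For $E_c$ and $\beta=2$ take $z\downarrow7$ and $h\downarrow1$. Then $T\to4\sqrt{3}$ and $b\to1/(2\sqrt{3})$, so $\omega(h)+\omega(T)+\omega(b)\to1+1/\sqrt{3}+\sqrt{3}/2$ and $\kappa(z)\to3/2$. Since $t,c\in(1/2,1)$ and $q\in(1,2)$, their weights are the factors in~\eqref{e:10}. Thus $W$ tends to the right-hand side of~\eqref{e:13} at $C=1/7$, which is $K_c^{(2)}$.
\item For $E_c$ and $\beta=1$ take $z=2^k-1/2$ with $k\to\infty$, and any $b$. Then $W$ has the form of $G$ in~\eqref{e:11}, with $C\to0$ and $\kappa\to3/2$, so $W\to3/4+R(0)=K_c^{(1)}$.
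\item For $E_{\det}$ take again $z=2^k-1/2$ with $k\to\infty$, so that $s\to1/\sqrt{2}$. If $\beta=1$, then $W=c^2+1/c+s\to K_{\det}^{(1)}$. If $\beta=2$, let also $h\downarrow1$, $g_1^2=2/3$, and $g_2^2=1/3$. Then $g_1$, $g_2$, and $u_1$ lie in $(1/2,1)$, and $u_2$ lies in $(1/4,1/2)$. So $W$ has the same limit as~\eqref{e:14}, namely $K_{\det}^{(2)}$.
\end{enumerate}
This covers all six constants.\qed
\end{prftwo}

\section{Numerical examples}\label{s:5}
Theorem~\ref{t:2} is asymptotic and does not determine the worst case in a fixed format. Two examples show that the elementwise bounds are nearly attained already in double precision, where $\eps=2^{-53}$. Table~\ref{tab:1} lists the relevant roundings, without the initial scaling. Its entries were derived from series expansions and not from a run of the routine. Each rounding can be confirmed in rational arithmetic, after squaring where a root occurs.

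For the first example let $m=1+27\cdot2^{-13}+289\cdot2^{-35}$, $h_0=2^{-11}(m+300\eps)$, and
\[
a_{11}=1+300\eps,\quad a_{22}=-\eps,\quad\Re a_{21}=2^{-12}(m+604\eps),\quad
\Im a_{21}=\fl\Bigl(\sqrt{h_0^2-(\Re a_{21})^2}\Bigr).
\]
Then $|h-h_0|\le2^{-12}\eps$, so $\tilde{h}=h_0$. For the second example let $T_0=2^{13}-8257\cdot2^{-14}+352126\cdot2^{-40}$ and
\[
a_{11}=1,\quad a_{22}=0,\quad a_{21}=T_0/2,
\]
so that $\tilde{T}=T=T_0$.

\begin{table}[hbt]
\centering
\caption{Roundings in the two examples. Non-integer values of $n$ are given to three decimal places.}
\label{tab:1}
\begin{tabular}{cclrr}
\hline
example&$f$&form of the value&$n$ for $f^{\circ}$&$n$ for $\tilde{f}$\\
\hline
1&$a$&$1+n\eps$&(tie) $301$&$300$\\
&$T$&$2^{-10}(m-n\eps)$&$0.989$&$0$\\
&$z$&$1+n\eps$&$4323324538.922$&$4323324538$\\
&$w$&$2+n\eps$&(tie) $4323324538$&$4323324536$\\
&$t$&$2^{-11}(m-n\eps)$&$2168786384.980$&$2168786384$\\
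&$q$&$1+n\eps$&$2161661750.678$&$2161661750$\\
&$c$&$1-n\eps$&$1080830680.456$&$1080830680$\\
&$s$&$2^{-11}(m-n\eps)$&$3253179120.994$&$3253179120$\\
&$g_1$&$(1+n\eps)/2$&$303.001$&$304$\\
&$u_1$&$2^{-12}(m-n\eps)$&$3253178814.998$&$3253178814$\\
\hline
2&$z$&$T_0+2^{-40}n$&$67112992.501$&$67112993$\\
&$w$&$1+T_0+2^{-40}n$&(tie) $67112993$&$67112994$\\
&$t$&$1-n\eps$&$1099512156118.516$&$1099512156119$\\
&$q$&$2-n\eps$&$2198890094381.010$&$2198890094382$\\
&$c$&$n\eps$&$6369440420639137.515$&$6369440420639138$\\
\hline
\end{tabular}
\end{table}

In the first example the exact value is $u_1\approx2^{-12}(m-3253178822.23\,\eps)$, which gives $E_{21}^{\Re}>8.20\,\eps$. In the second, $c\approx6369440420639136.64\,\eps$, which gives $E_c>1.92\,\eps$. In double precision the general bounds $8.50001\,\eps$ and $1.98705\,\eps$ of Theorem~\ref{t:1} therefore exceed the true worst-case errors by less than $4\%$.

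\end{document}
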